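\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pow}{\mathcal{P}}

\title{Uniform-in-Time Approximation of RKHS Adaptive Estimators:\\
Sharp Rates for Sobolev Kernels on Periodic Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RKHS embedding method estimates an unknown function in an ordinary differential equation by a gradient law that evolves in a reproducing kernel Hilbert space (RKHS). Its finite dimensional approximations are known to converge on each interval $[0,T]$, with error bounds that grow exponentially in $T$. Without modifying the learning law, this paper 1) reduces that growth to $\sqrt T$ for every continuous path and bounded continuous kernel, 2) bounds the expected approximation error of the state estimate uniformly in time for stationary paths, and 3) finds the sharp error on $[0,\infty)$ when the path is periodic and the RKHS restricts to a Sobolev space of order $\nu>1$ on it. In the last setting, take quasi-uniform centers on the path with spacing $h$, and data of smoothness $\tau\in[\nu,2\nu]$ in the scale generated by the kernel. The approximation error in the Sobolev norm of order $r\in[0,\nu]$ is then $O(h^{\tau-r-1})$, uniformly in time. For a prescribed path, the worst case error has exactly this order whenever $h$ is small and the number of centers is even. For such centers, passing to an infinite horizon costs exactly one derivative.
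\end{abstract}

\section{Introduction}

\subsection{Motivation: Mapping a Track over Many Laps}

A vehicle that circles a closed track can learn the road profile from the motion of its suspension. Bobade, Majumdar, Pereira, Kurdila and Ferris \cite{BMPKF} use this problem to illustrate an online estimator whose unknown parameter is an element of an RKHS. A computer can only run a finite dimensional version of that estimator. Since it is meant to be left running, one wants the computed estimate to stay close to the ideal one for all time, however many laps are driven. This paper studies when that happens and at what rate.

\subsection{Related Research}

\subsubsection{The RKHS Embedding Method}

We consider the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bf(z(t)),
\end{equation}
where $A\in\R^{d\times d}$ is Hurwitz, $B\in\R^d$ is nonzero, and the unknown $f$ belongs to an RKHS $H$ over a set $\Omega$, with kernel $k$. The state $x$ and the continuous path $z:[0,\infty)\to\Omega$ are measured. In the general model of \cite{BMPKF} one has $z=x$. In the road problem, $z$ is the prescribed position on the track. Let $A^TP+PA=-Q$ with $P,Q$ positive definite, let $k_\xi=k(\xi,\cdot)$, and let $E_\xi$ denote evaluation at $\xi$. The estimator is
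\begin{equation}\label{est}
\dot{\hat x}=A\hat x+BE_{z(t)}\hat f,\qquad
\dot{\hat f}=k_{z(t)}B^TP(x-\hat x),
\end{equation}
with initial value $(\hat x_0,\hat f_0)$. If $\Pi_j$ is the orthogonal projection onto a finite dimensional subspace $H_j$, the approximate estimator is
\begin{equation}\label{estj}
\dot{\hat x}_j=A\hat x_j+BE_{z(t)}\hat f_j,\qquad
\dot{\hat f}_j=\Pi_jk_{z(t)}B^TP(x-\hat x_j),
\end{equation}
with initial value $(\hat x_0,\Pi_j\hat f_0)$. A bounded, self-adjoint, coercive gain $\Gamma$ is included by giving $H$ the inner product $(\Gamma\cdot,\cdot)_H$; kernels and projections then refer to that inner product. We write
\[
\tilde x=x-\hat x,\qquad \tilde f=f-\hat f,\qquad
\bar x_j=\hat x-\hat x_j,\qquad \bar f_j=\hat f-\hat f_j .
\]
The approximation theorem \cite[Theorem 4]{BMPKF} states that $(\bar x_j,\bar f_j)\to0$ in $C([0,T];\R^d\times H)$ for each finite $T$, when $\Pi_j\to I$ strongly. Its Gronwall argument produces a factor $\exp(cT)$. This is the theorem that we improve.

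\subsubsection{Error Bounds and Excitation Conditions}

The closest later result is due to Guo, Paruchuri and Kurdila \cite{GPK1}. For paths in a compact manifold they obtain rates in the fill distance $h$ of the centers. In our notation these have the form $\exp(cT)h^{\nu-r}$. For a fixed set of centers and a learning law with a dead zone, \cite{PGK} bounds the ultimate error by a multiple of the projection error of $f$. Random feature approximations are studied in \cite{BTS}, with guarantees on tracking and prediction errors.

Norm convergence of $\hat f(t)$ is derived in \cite{BMPKF,GPK2} from persistence of excitation. The operator $\int_t^{t+L}E_{z(s)}^*E_{z(s)}\,ds$ is compact, so those conditions can hold only on finite dimensional subspaces. A weaker condition suited to infinite dimensions appears in \cite{BCA}. In the periodic case we prove the decay estimates that we need directly.

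\subsubsection{Approximation Theory and Operator Theory}

Several of our tools have classical sources. The energy inequality is the usual passivity estimate for adaptive systems, and the role of the transfer function in their slow dynamics is familiar from averaging theory \cite{And}. Inverse inequalities and the doubling of orders for kernel approximation go back to \cite{NWW,Sch}. Decay rates for periodic dissipative systems are obtained from the monodromy operator in \cite{PS}. Our bound for stationary paths adapts the comparison of peak and RMS gains of Boyd and Doyle \cite{BD}. Finally, Dupont \cite{Dup} showed that Galerkin methods for first order hyperbolic equations can lose one order. We find a similar loss in the long time behavior of \eqref{estj}.

\subsection{Overview of Our Results}

Let $\Pow_j(\xi)=\|(I-\Pi_j)k_\xi\|_H$ be the power function. For every continuous path and bounded continuous kernel, Theorem \ref{th:general} bounds the error on $[0,T]$ by the initial projection error plus a term of order $\sqrt T\sup\Pow_j$. For stationary paths, Theorem \ref{th:stationary} bounds the mean of $|\bar x_j(t)|$ independently of $t$. Under a sampling condition it does the same for the uniform norm of $\bar f_j(t)$.

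The main result is Theorem \ref{th:main}. It assumes that $z$ is periodic, that $H$ restricts to a Sobolev space of order $\nu>1$ along $z$, and that $H_j$ satisfies direct and inverse inequalities at resolution $h$. Quasi-uniform kernel centers on the path give such spaces. For $0\le r\le\nu\le\tau\le2\nu$ and data of smoothness $\tau$ in the scale of the kernel,
\begin{equation}\label{headline}
\sup_{t\ge0}\|\hat f(t)-\hat f_j(t)\|_{r}=O(h^{\tau-r-1}),
\end{equation}
where $\|\cdot\|_r$ is the Sobolev norm along the path. When the path is prescribed and $h$ is small, the worst case error has this order for \emph{every} such space of even dimension. For these spaces, the conclusion of \cite[Theorem 4]{BMPKF} extends to $T=\infty$ for all data of smoothness $\tau$ if and only if $\tau\ge\nu+1$.

Section \ref{sec:rkhs} describes the function spaces. Section \ref{sec:stab} proves stability and decay estimates, and Section \ref{sec:approx} applies them to the approximations. Section \ref{sec:example} returns to the road problem.

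\section{Reproducing Kernel Hilbert Spaces on a Closed Path}\label{sec:rkhs}

Throughout, $\Omega$ is a subset of a Euclidean space, $k$ is continuous, and $k(\xi,\xi)\le\bar k^2$. The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$, and $\alpha\approx\beta$ means that the reverse bound holds too. Constants may depend on $A,B,P,\bar k$, on the smoothness indices, and on the constants in Assumption \ref{as} and Definition \ref{def}. They do not depend on time, on the data, or otherwise on the subspace.

Let $\T=\R/\mathbb Z$. For a function $g$ with Fourier coefficients $c_m$, the norm of $H^r(\T)$ is given by $\|g\|_r^2=\sum_m(1+m^2)^r|c_m|^2$, and $(\cdot,\cdot)_0$ is the inner product of $L^2(\T)$. We often use the interpolation inequality, which says that $\log\|g\|_r$ is convex in $r$. The projection onto the frequencies $|m|\le N$ is $S_N$, and $S_N^\perp=I-S_N$.

\begin{assumption}\label{as}
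The path $z$ has period $1$. For some $\nu>1$, the map $g\mapsto g\circ z$ is an isomorphism from $H_z=\overline{\operatorname{span}}\{k_{z(t)}:t\in\T\}$ onto $H^\nu(\T)$.
\end{assumption}

Any other period reduces to $1$ by rescaling time, which multiplies $A$, $B$ and $Q$ by the period. By the trace theorem, the assumption holds with $\nu=s-(q-1)/2$ if this number exceeds $1$, the space $H$ is $H^s(\R^q)$ with an equivalent norm, and $z$ is a smooth embedding of $\T$. This includes sufficiently smooth Mat\'ern kernels and multiscale kernels of the kind used in \cite{BMPKF}.

Under Assumption \ref{as} we always take $H_j\subset H_z$. Functions orthogonal to $H_z$ vanish on the path and do not affect the dynamics there. We therefore replace $H$ by $H_z$ and identify $g$ with $g\circ z$, so that $\|g\|_H\approx\|g\|_\nu$. For $\phi\in L^2(\T)$ put $\K\phi=\int_0^1k_{z(s)}\phi(s)\,ds$. The reproducing property gives
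\begin{equation}\label{K}
(\K\phi,g)_H=(\phi,g)_0,\qquad \|\K\phi\|_H\approx\|\phi\|_{-\nu}.
\end{equation}
On $L^2(\T)$ the operator $\K$ is positive, compact and injective. It generates the Hilbert scale $H^{[\tau]}$ with norms
\[
\|f\|_{[\tau]}=\|\K^{-\tau/(2\nu)}f\|_0,\qquad \nu\le\tau\le2\nu .
\]
These are the interpolation spaces between $H^{[\nu]}=H$ and $H^{[2\nu]}=\K L^2(\T)$; see \cite{BL}. If $k(z(t),z(s))$ depends only on $t-s$, then $\K$ is a Fourier multiplier and $H^{[\tau]}=H^\tau(\T)$.

\begin{mydef}\label{def}
Fix $C_0>0$. A finite dimensional subspace $V\subset H$ is \emph{admissible with resolution} $h\in(0,1]$ if
\[
\|g\|_0\le C_0h^\nu\|g\|_H\quad(g\perp_HV),\qquad
\|v\|_H\le C_0h^{-\nu}\|v\|_0\quad(v\in V).
\]
\end{mydef}

Let $\Pi$ be the $H$-orthogonal projection onto an admissible $V$. From \eqref{K} and the interpolation inequality we get, for $-1\le r'\le0\le r\le\nu$,
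\begin{gather}
\|(I-\Pi)\K\phi\|_H\lesssim h^\nu\|\phi\|_0,\qquad
\|g\|_r\lesssim h^{\nu-r}\|g\|_H\quad(g\perp_HV),\label{J}\\
\|v\|_r\lesssim h^{r'-r}\|v\|_{r'}\quad(v\in V).\label{B}
\end{gather}

\subsection*{Example: Quasi-Uniform Kernel Centers}

Let $V=\operatorname{span}\{k_{z(t_i)}\}$, where the gaps between neighboring points $t_i\in\T$ lie in $[\rho h,h]$. Then $V$ is admissible, with $C_0$ depending only on $\rho$ and the constants in Assumption \ref{as}. We include the standard argument.

A function $g\perp_HV$ vanishes at each $t_i$. Hence
$\|g\|_0\lesssim h\|g\|_1\le h\|g\|_0^{1-1/\nu}\|g\|_\nu^{1/\nu}$,
which is the first inequality. A function $v\in V$ has the least $H$-norm among functions with the same values at the $t_i$. Comparing it with a sum of disjoint smooth bumps of width $\rho h$ gives
\[
\|v\|_H^2\lesssim h^{1-2\nu}\sum_iv(t_i)^2\lesssim h^{-2\nu}\bigl(\|v\|_0^2+h\|v\|_0\|v\|_1\bigr).
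\]
So $\lambda=h^\nu\|v\|_H/\|v\|_0$ satisfies $\lambda^2\lesssim1+\lambda^{1/\nu}$, and $\lambda\lesssim1$.

\section{Existence, Stability and Decay}\label{sec:stab}

\subsection{The Error System}

This subsection does not use Assumption \ref{as}. Give $\R^d$ the inner product $\langle e,e'\rangle=e^TPe'$, with norm $|\cdot|$, and take adjoints accordingly. Then $B^*e=B^TPe$, the number $b=B^*B$ is positive, and $\langle Ae,e\rangle\le-a|e|^2$ for some $a>0$.

For a closed subspace $V\subset H$ with orthogonal projection $\Pi$, consider
\begin{equation}\label{sys}
\dot e=Ae+B\bigl(E_{z(t)}g+w(t)\bigr),\qquad \dot g=-\Pi k_{z(t)}u,\qquad u=B^*e .
\end{equation}
The state is $X=(e,g)\in\R^d\times V$, with $\|X\|^2=|e|^2+\|g\|_H^2$. The coefficients are bounded and norm continuous, so each initial value and each locally square integrable input $w$ determine a unique global solution. The coupling terms cancel in
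\[
\tfrac{d}{dt}\|X\|^2=2\langle Ae,e\rangle+2uw\le-a|e|^2+(b/a)w^2 .
\]
Therefore
\begin{equation}\label{energy}
\|X(t)\|^2+a\int_s^t|e|^2\le\|X(s)\|^2+\frac ba\int_s^tw^2 .
\end{equation}
In particular, the evolution operators $\Phi(t,s)$ of the homogeneous system are contractions. Taking the adjoint of the coefficient matrix shows that $\sigma\mapsto\Phi(t,t-\sigma)^*Y$ solves the homogeneous system with $(A,B,z)$ replaced by $(A^*,-B,z(t-\cdot))$. We call this the \emph{adjoint system}.

The error $(\tilde x,\tilde f)$ solves \eqref{sys} with $V=H$ and $w=0$.

\subsection{Estimates over One Lap}

For the rest of Section \ref{sec:stab}, Assumption \ref{as} holds and $w=0$. Except in Lemma \ref{lem:corr}, either $V$ is admissible with resolution $h$, or $V=H$ and $h=0$. Set
\[
M=\Phi(1,0),\qquad D=I-M,\qquad |(e,g)|_0=|e|+\|g\|_0 .
\]

For $y\in L^2(\T)$ let $e_y$ be the periodic solution of $\dot e=Ae+By$, so that $\sup|e_y|\lesssim\|y\|_0$. The operator $Gy=B^*e_y$ is the Fourier multiplier with symbol $B^*(i\omega-A)^{-1}B$, $\omega\in2\pi\mathbb Z$. The real part of this symbol is at least $a|(i\omega-A)^{-1}B|^2>0$, and the symbol equals $b/(i\omega)+O(\omega^{-2})$ for large $|\omega|$. Hence
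\begin{equation}\label{G}
\|Gy\|_r\approx\|y\|_{r-1},\qquad G^{-1}-b^{-1}\partial_t\ \text{ is bounded on }L^2(\T).
\end{equation}
We also need the Volterra operator
\[
(Wu)(t)=\int_0^t(\Pi k_{z(s)},k_{z(t)})_H\,u(s)\,ds,\qquad 0\le t<1 .
\]
Its norm on $L^2(\T)$ is at most $\bar k^2$, for every closed $V$.

Let $X(t)=(e(t),g(t))$ start from $X=(e_0,g_0)$. Regard the restrictions of $u$ and $y(t)=E_{z(t)}g(t)$ to $[0,1)$ as elements of $L^2(\T)$. Integrating the equation for $g$ gives
\begin{equation}\label{lap1}
y=g_0-Wu,\qquad DX=\bigl(e(0)-e(1),\ \Pi\K u\bigr).
\end{equation}
On $[0,1]$ we have $e(t)-e_y(t)=\exp(tA)(I-\exp A)^{-1}(e(0)-e(1))$, so
\begin{equation}\label{lap2}
\|u-Gy\|_0\lesssim|e(0)-e(1)|,\qquad |e_0|\lesssim\|y\|_0+|e(0)-e(1)| .
\end{equation}
Finally, $X(t)-(0,g_0)$ solves \eqref{sys} with input $g_0\circ z$ and initial value $(e_0,0)$. By \eqref{energy} its norm on $[0,1]$ is $\lesssim|X|_0$. Thus
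\begin{equation}\label{lap3}
\|DX\|+\|y\|_0+\sup_{0\le t\le1}|X(t)|_0\lesssim|X|_0 .
\end{equation}

The first lemma shows that the dissipation $\Delta(X)=\|e\|_{L^2(0,2)}$ controls the norm of order $-1$ of the function error.

\begin{lemma}\label{lem:obs}
There is $c>0$ such that
\[
\|g_0\|_{-1}\lesssim\Delta(X),\qquad
|X|_0\lesssim\Delta(X)^{\frac{\nu}{\nu+1}}\|X\|^{\frac1{\nu+1}},\qquad
\|M^n\|\lesssim\exp(-ch^{2\nu+2}n).
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=1-|t-1|$ and $\phi\in H^1(\T)$. By periodicity, $(g_0,\phi)_0=\int_0^2\chi\phi g_0\,dt$. On $[0,2]$,
\[
b\,E_{z(t)}g_0=\dot u-B^*Ae+b\,E_{z(t)}(g_0-g(t)),
\]
and $\|g_0-g(t)\|_H\lesssim\Delta(X)$. Integrate the term with $\dot u$ by parts, using $\chi(0)=\chi(2)=0$. This gives $|(g_0,\phi)_0|\lesssim\Delta(X)\|\phi\|_1$, which is the first bound.

Next, $|e_0|\le\|e\|_{L^2(0,1)}+\|\dot e\|_{L^2(0,1)}\lesssim\Delta(X)+\|g_0\|_0$ by \eqref{lap1}. The second bound follows from the interpolation inequality and $\Delta(X)\lesssim\|X\|$.

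The third bound is trivial if $h=0$. Otherwise \eqref{B} gives $\|X\|\lesssim h^{-\nu-1}\Delta(X)$, and then \eqref{energy} gives $\|M^2X\|^2\le(1-ch^{2\nu+2})\|X\|^2$.
\end{proof}

The next lemma recovers the low frequencies of a state from its change over one lap.

\begin{lemma}\label{lem:low}
There are $N_0\ge1$ and $c_0\in(0,1]$ such that, if $N\ge N_0$ and $Nh\le c_0$, then
\begin{align}
\|S_Ng_0\|_0&\lesssim N^{\nu+1}\|DX\|+\bigl((Nh)^\nu+N^{-1}\bigr)\|S_N^\perp g_0\|_0,\label{low1}\\
|e_0|&\lesssim\|g_0\|_0+N^\nu\|DX\|,\label{low2}\\
|X|_0&\lesssim N^{\nu+1}\|DX\|+N^{-\nu}\|X\|.\label{low3}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta=\|DX\|$ and $q=\|S_N^\perp g_0\|_0$. By \eqref{K}, \eqref{J} and \eqref{lap1},
\[
\|S_Nu\|_0\lesssim N^\nu\|\K u\|_H\lesssim N^\nu\delta+(Nh)^\nu\|u\|_0 .
\]
By \eqref{G}--\eqref{lap2},
\[
\|S_N^\perp u\|_0\lesssim\delta+N^{-1}\|S_N^\perp y\|_0\lesssim\delta+N^{-1}(q+\|u\|_0).
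\]
For $N_0$ large and $c_0$ small the terms in $\|u\|_0$ can be absorbed, leaving $\|u\|_0\lesssim N^\nu\delta+q/N$. Substituting these bounds into
\[
\|S_Ng_0\|_0\lesssim\|S_Ny\|_0+\|u\|_0\lesssim N(\|S_Nu\|_0+\delta)+\|u\|_0
\]
proves \eqref{low1}. Substituting into $|e_0|\lesssim\|g_0\|_0+\|u\|_0+\delta$ proves \eqref{low2}. Since $q\lesssim N^{-\nu}\|X\|$, these two imply \eqref{low3}.
\end{proof}

Conversely, the following splitting will produce states that change little over a lap. We enlarge $N_0$ if necessary.

\begin{lemma}\label{lem:corr}
Let $V$ be any closed subspace, $g\in H$ and $N\ge N_0$. There are a trigonometric polynomial $p$ of degree at most $N$ and a function $y\in L^2(\T)$ with $S_Ny=0$ such that
\[
g-p=y+WGy,\qquad
\|y-S_N^\perp g\|_0+\|p-S_Ng\|_0\lesssim N^{-1}\|S_N^\perp g\|_0 .
\]
\end{lemma}

\begin{proof}
On the range of $S_N^\perp$ we have $\|WGy\|_0\lesssim N^{-1}\|y\|_0$. For large $N$, the equation $y=S_N^\perp(g-WGy)$ therefore has a solution with $\|y\|_0\le2\|S_N^\perp g\|_0$. Take $p=S_N(g-WGy)$.
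\end{proof}

\subsection{Decay and Preservation of Smoothness}

The algebraic factor in the next estimate does not deteriorate as $h\to0$.

\begin{theorem}\label{th:decay}
Let Assumption \ref{as} hold, and let $V$ be admissible with resolution $h$, or $V=H$ and $h=0$. There is $c>0$ such that, for $t\ge s\ge0$,
\[
|\Phi(t,s)X|_0\lesssim(1+t-s)^{-\frac{\nu}{2\nu+2}}\exp\bigl(-ch^{2\nu+2}(t-s)\bigr)\|X\| .
\]
\end{theorem}

\begin{proof}
Write $Y=DX=(Y_e,Y_g)$. By \eqref{K} and \eqref{G}--\eqref{lap2},
\[
\|Y_g\|_H^2=(Y_g,u)_0\lesssim\|Y_g\|_{-1}\|y\|_0+\|Y_g\|_0|Y_e| .
\]
Lemma \ref{lem:obs} and \eqref{lap3} then give $\|Y\|^2\lesssim\Delta(Y)|X|_0+|Y|_0^2$. The same lemma and Young's inequality give $|Y|_0^2\le\epsilon\|Y\|^2+C_\epsilon\Delta(Y)^2$ for each $\epsilon>0$. Also $\Delta(Y)\lesssim\|Y\|\lesssim|X|_0$. It follows that
\begin{equation}\label{nash}
\|DX\|^2\lesssim\Delta(DX)\,|X|_0\lesssim\Delta(DX)\,\Delta(X)^{\frac\nu{\nu+1}}\|X\|^{\frac1{\nu+1}} .
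\end{equation}

Let $\|X\|=1$. The sequence $d_n=\|M^nDX\|$ is nonincreasing. By \eqref{energy},
\[
\sum_{m\ge n}\Delta(M^mDX)^2\lesssim d_n^2,\qquad \sum_{m\ge n}\Delta(M^mX)^2\lesssim1 .
\]
Apply \eqref{nash} to $M^mX$ and sum over $n\le m<2n$. H\"older's inequality with exponents $2$, $(2\nu+2)/\nu$ and $2\nu+2$ yields
\[
n\,d_{2n}^2\lesssim d_n\,n^{1/(2\nu+2)} .
\]
With $\gamma=(2\nu+1)/(2\nu+2)$, the numbers $s_i=2^{i\gamma}d_{2^i}$ satisfy $s_0\le2$ and $s_{i+1}^2\lesssim s_i$. They are therefore bounded, and $d_n\lesssim n^{-\gamma}$.

Let $n_*=\lfloor(c_0/h)^{2\nu+2}\rfloor$, with $n_*=\infty$ if $h=0$. For $n\le n_*$, apply \eqref{low3} to $M^nX$ with $N=n^{1/(2\nu+2)}$. We get
\[
|M^nX|_0\lesssim(1+n)^{-\nu/(2\nu+2)},
\]
a bound that is trivial when $N<N_0$. In this range $h^{2\nu+2}n\le1$, so the exponential factor is harmless. For $n>n_*$, the bound at $n_*$ and Lemma \ref{lem:obs} give
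\[
|M^nX|_0\lesssim h^\nu\|M^{n-n_*}X\|\lesssim h^\nu\exp(-ch^{2\nu+2}n)
\lesssim n^{-\frac\nu{2\nu+2}}\exp(-ch^{2\nu+2}n/2).
\]
This proves the theorem for integer times. In general it is trivial if $t-s\le2$. Otherwise use contractivity on $[s,\lceil s\rceil]$ and \eqref{lap3} on $[\lfloor t\rfloor,t]$.
\end{proof}

The infinite dimensional system is also stable in the weaker norm $|\cdot|_0$. The proof follows the $K$-method of interpolation \cite{BL}, applied to the quantities $\|X\|$ and $\|DX\|$, neither of which increases under $M$.

\begin{theorem}\label{th:L2}
If Assumption \ref{as} holds and $V=H$, then $\sup_{n\ge0}|M^nX|_0\lesssim|X|_0$.
\end{theorem}

\begin{proof}
Let $X=(e_0,g_0)$. Let $N$ run over $N_1,2N_1,4N_1,\dots$, where $N_1\ge N_0$ will be fixed at the end. Until then, constants are independent of $N_1$. Apply Lemma \ref{lem:corr} to $g_0$, and split $X=X'+X''$ with
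\[
X'=(e_0-e_y(0),\ p),\qquad X''=(e_y(0),\ g_0-p).
\]
Since $g_0-p-WGy=y$, the solution from $X''$ on $[0,1]$ is
\[
\Bigl(e_y(t),\ g_0-p-\int_0^tk_{z(s)}(Gy)(s)\,ds\Bigr).
\]
So $DX''=(0,\K Gy)$ and $\|DX''\|\approx\|y\|_{-\nu-1}$. The bounds in Lemma \ref{lem:corr} give
\[
a_N:=N^{-\nu}\|X'\|+N^{\nu+1}\|DX''\|
\lesssim N^{-\nu}\|S_Ng_0\|_\nu+N^{\nu+1}\|S_N^\perp g_0\|_{-\nu-1}+N^{-1}|X|_0 .
\]
Summing a geometric series for each Fourier coefficient, we obtain $\sum_Na_N^2\lesssim|X|_0^2$.

Let $g_n,g_n',g_n''$ be the function components of $M^nX$, $M^nX'$ and $M^nX''$. Then $\|g_n'\|_H\le N^\nu a_N$. Also $\|DM^nX''\|\le\|DX''\|$, so \eqref{low1} with $h=0$ gives
\[
\|S_Ng_n''\|_0\lesssim a_N+N^{-1}\|S_N^\perp(g_n-g_n')\|_0\lesssim a_N+N^{-1}\|g_n\|_0 .
\]
Consequently
\[
\|(S_N-S_{N/2})g_n\|_0\lesssim a_N+N^{-1}\|g_n\|_0,\qquad
\|S_{N_1}g_n\|_0\lesssim N_1^\nu a_{N_1}+N_1^{-1}\|g_n\|_0 .
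\]
Adding squares yields $\|g_n\|_0^2\lesssim N_1^{2\nu}|X|_0^2+N_1^{-2}\|g_n\|_0^2$. Fix $N_1$ so large that the last term is absorbed. The first component of $M^nX$ is then bounded by \eqref{low2} with $N=N_0$, because $\|DM^nX\|\le\|DX\|\lesssim|X|_0$.
\end{proof}

By duality, smooth data give an ideal estimate that remains easy to approximate for all time. Put
\[
R_\tau=|\tilde x(0)|+\|f\|_{[\tau]}+\|\hat f_0\|_{[\tau]} .
\]

\begin{corollary}\label{cor:smooth}
Let Assumption \ref{as} hold, let $\nu\le\tau\le2\nu$, and let $H_j$ be admissible with resolution $h$. For all $t\ge0$,
\[
\|(\tilde x(t),\tilde f(t))\|\lesssim(1+t)^{-\frac{\tau-\nu}{2\nu+2}}R_\tau,\qquad
\|(I-\Pi_j)\hat f(t)\|_H\lesssim h^{\tau-\nu}R_\tau .
\]
Moreover, $(\tilde x(t),\tilde f(t))\to0$ in $\R^d\times H$ for all $f,\hat f_0\in H$.
\end{corollary}

\begin{proof}
For $\tau=\nu$ both bounds follow from \eqref{energy}. The solution is linear in the data, so by interpolation it is enough to treat $\tau=2\nu$.

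Take $V=H$ and write $X=(\tilde x(0),\tilde f(0))=(\tilde x(0),\K\phi)$. By \eqref{K},
\[
|(M^nX,Y)|=|(X,(M^*)^nY)|\le R_{2\nu}\,|(M^*)^nY|_0 .
\]
The operator $M^*$ is the one lap map of the adjoint system, which satisfies the same hypotheses. Theorem \ref{th:decay} for that system gives the first bound at integer times, and contractivity extends it to all times.

Now take $Y=(0,g)$ with $g\perp_HH_j$. Theorem \ref{th:L2} gives $|(M^*)^nY|_0\lesssim\|g\|_0\lesssim h^\nu\|g\|_H$. Hence $\|(I-\Pi_j)\tilde f(n)\|_H\lesssim h^\nu R_{2\nu}$. By \eqref{J} the same bound holds for $f$, and so for $\hat f(n)$. For $n\le t\le n+1$, \eqref{est} and \eqref{J} give
\begin{equation}\label{inlap}
\|(I-\Pi_j)(\hat f(t)-\hat f(n))\|_H\lesssim h^\nu\|\tilde x\|_{L^2(n,n+1)} .
\end{equation}
Together with \eqref{energy}, this proves the second bound. The last assertion follows from contractivity and the density of $H^{[2\nu]}$ in $H$.
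\end{proof}

\section{Finite Dimensional Approximations}\label{sec:approx}

Subtract \eqref{estj} from \eqref{est} and project the second equation onto $H_j$. We find that $(\bar x_j,\Pi_j\bar f_j)$ solves \eqref{sys} with $V=H_j$, zero initial value, and input
\begin{equation}\label{input}
w(t)=E_{z(t)}(I-\Pi_j)\hat f(t).
\end{equation}
The remaining part of the error is $(I-\Pi_j)\bar f_j=(I-\Pi_j)\hat f$. The first two subsections use this splitting without Assumption \ref{as}. In them we write $R=|\tilde x(0)|+\|f\|_H+\|\hat f_0\|_H$.

\subsection{Arbitrary Paths}

\begin{theorem}\label{th:general}
For every bounded continuous kernel, continuous path $z$, finite dimensional subspace $H_j$ and $T>0$,
\[
\sup_{t\le T}\bigl(|\bar x_j(t)|+\|\bar f_j(t)\|_H\bigr)
\lesssim\|(I-\Pi_j)\hat f_0\|_H+R\Bigl(\int_0^T\Pow_j(z(t))^2\,dt\Bigr)^{1/2}.
\]
The constant depends only on $A$, $B$ and $P$.
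\end{theorem}

\begin{proof}
By \eqref{energy} with $V=H$, we have $\|\hat f(t)\|_H\le2R$ and $\|\tilde x\|_{L^2(0,\infty)}\lesssim R$. Thus $|w(t)|\le2R\,\Pow_j(z(t))$, and \eqref{energy} with $V=H_j$ bounds $(\bar x_j,\Pi_j\bar f_j)$. For the remaining part, apply the Cauchy--Schwarz inequality to
\[
\|(I-\Pi_j)\hat f(t)\|_H\le\|(I-\Pi_j)\hat f_0\|_H+\int_0^t\Pow_j(z(s))\,|B^*\tilde x(s)|\,ds .\qedhere
\]
\end{proof}

If $\Pi_j\to I$ strongly, the right side tends to zero by dominated convergence, which recovers the conclusion of \cite[Theorem 4]{BMPKF}.

The growth $\sqrt T$ cannot be lowered in this generality. Take the linear kernel on the unit disc, so that $H=\R^2$, and let $H_j=\R\times\{0\}$. Let $A=-1$, $B=P=1$, $f=(0,1)$ and $z\equiv(T^{-1/2},\epsilon)$, with $0<\epsilon\le1/2$ and zero initial values. Then $\Pow_j(z)=\epsilon$ and $\hat f_j=(\alpha,0)$, where $\ddot\alpha+\dot\alpha+\alpha/T=\epsilon/\sqrt T$. As $T\to\infty$ we have $\alpha(T)\sim(1-\exp(-1))\epsilon\sqrt T$, while $\|\hat f\|_H\le2$.

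\subsection{Stationary Paths}

The next result applies, for example, when $z=x$ and $x(0)$ is drawn from an invariant probability measure of the plant.

\begin{theorem}\label{th:stationary}
Let $k$ be bounded and continuous, and let $z$ be a strictly stationary process with continuous paths in $S\subset\Omega$. Let $f$, $\hat f_0$, $\tilde x(0)$ and $H_j$ be deterministic, and put $n_j=\dim H_j\ge1$ and $\epsilon_j=\sup_S\Pow_j$. Then
\[
\sup_{t\ge0}\EE|\bar x_j(t)|\lesssim n_j\epsilon_jR .
\]
Suppose in addition that there are constants $\beta_j,L_j\ge1$ with the following property. Almost surely, for every $v\in H_j$, the function $v\circ z$ has Lipschitz constant at most $\beta_j\sup_S|v|$, and its modulus is at least $\frac12\sup_S|v|$ somewhere in every interval of length $L_j$. Then
\[
\sup_{t\ge0}\EE\sup_S|\bar f_j(t)|\lesssim\beta_j^2L_j^3\,n_j\epsilon_jR .
\]
\end{theorem}

\begin{proof}
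Take $V=H_j$ and let $Je=(e,0)$. By stationarity, the functions
\[
p(\sigma)=\EE\|J^*\Phi(s+\sigma,s)\|^2,\qquad q(\sigma)=\EE\|\Phi(s+\sigma,s)J\|^2
\]
do not depend on $s$. Summing \eqref{energy} with $w=0$ over an orthonormal basis of $\R^d\times H_j$ gives $\int_0^\infty p\le(n_j+d)/a$. The same argument for the adjoint system gives $\int_0^\infty q\le(n_j+d)/a$. Now
\[
\bar x_j(t)=\int_0^tJ^*\Phi(t,s)JB\,w(s)\,ds,\qquad |w|\le2\epsilon_jR .
\]
Factor $\Phi(t,s)$ at the midpoint of $[s,t]$ and use the Cauchy--Schwarz inequality twice:
\[
\EE|\bar x_j(t)|\lesssim\epsilon_jR\int_0^t\sqrt{p(\sigma/2)\,q(\sigma/2)}\,d\sigma\lesssim n_j\epsilon_jR .
\]

For the second bound, write $(e,g)=(\bar x_j,\Pi_j\bar f_j)$. Fix $t$, and let $v=g(t)$ and $F(\sigma)=\int_t^{t+\sigma}v(z(s))\,ds$. By \eqref{sys},
\[
b\,v(z(s))=\dot u(s)-B^*Ae(s)-b\,w(s)+b\,E_{z(s)}(g(t)-g(s)).
\]
The last term has modulus at most $b\bar k^2\int_t^s|u|$. The first bound therefore gives $\EE|F(\sigma)|\lesssim(1+\sigma)^2n_j\epsilon_jR$. By hypothesis, on some subinterval of $[0,L_j+1]$ of length $1/(4\beta_j)$, the derivative $F'$ has one sign and modulus at least $\frac14\sup_S|v|$. Hence
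\[
\sup_S|v|\lesssim\beta_j^2\int_0^{L_j+1}|F(\sigma)|\,d\sigma .
\]
Take expectations and add $\sup_S|(I-\Pi_j)\hat f(t)|\le2\epsilon_jR$.
\end{proof}

\subsection{Periodic Paths: The Sharp Rate}

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold, let $H_j$ be admissible with resolution $h$, and let $0\le r\le\nu\le\tau\le2\nu$.
\begin{enumerate}
\item[(i)] For all $f,\hat f_0\in H^{[\tau]}$ and all initial states,
\[
\sup_{t\ge0}|\bar x_j(t)|\lesssim h^{\tau-1}R_\tau,\qquad
\sup_{t\ge0}\|\bar f_j(t)\|_r\lesssim h^{\tau-r-1}R_\tau .
\]
\item[(ii)] Let the path $z$ be prescribed independently of $f$. There is a constant $h_0>0$ with the following property. If $h\le h_0$ and $\dim H_j$ is even, then for some nonzero $f\in H^{[2\nu]}$ the estimators started from $\tilde x(0)=0$ and $\hat f_0=0$ satisfy
\[
\lim_{n\to\infty}\|\bar f_j(n)\|_r\gtrsim h^{\tau-r-1}\|f\|_{[\tau]} .
\]
\end{enumerate}
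\end{theorem}

\begin{proof}[Proof of (i)]
By Corollary \ref{cor:smooth} and \eqref{J},
\begin{equation}\label{resid}
\|(I-\Pi_j)\hat f(t)\|_r\lesssim h^{\tau-r}R_\tau .
\end{equation}
In view of \eqref{B}, it remains to prove that
\begin{equation}\label{goal}
|(\bar x_j(t),\Pi_j\bar f_j(t))|_0\lesssim h^{\tau-1}R_\tau .
\end{equation}
Split the input \eqref{input} as $w=w_1+w_2$, where $w_1(s)=E_{z(s)}(I-\Pi_j)\hat f(\lfloor s\rfloor)$.

For $n\le s<n+1$, the embedding $H^1(\T)\subset C(\T)$, together with \eqref{J} and \eqref{inlap}, gives
\[
|w_2(s)|\lesssim h^{2\nu-1}\|\tilde x\|_{L^2(n,n+1)} .
\]
So $\|w_2\|_{L^2(0,\infty)}\lesssim h^{2\nu-1}R_\tau$. By \eqref{energy}, the response to $w_2$ satisfies \eqref{goal}.

For $w_1$, the bound \eqref{resid} with $r=0$ gives $\|w_1\|_{L^2(n,n+1)}\lesssim h^\tau R_\tau$ for every $n$. Fix $t$ and divide $[0,t]$ into the intervals
\[
I_i=[t+1-2^{i+1},\ t+1-2^i]\cap[0,t],\qquad i\ge0 .
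\]
By \eqref{energy}, the response to $w_1\mathbf 1_{I_i}$ has norm $\lesssim2^{i/2}h^\tau R_\tau$ at the right endpoint of $I_i$. It then evolves without input for a time $2^i-1$. By Theorem \ref{th:decay}, the sum of these responses at time $t$ has $|\cdot|_0$ norm at most a constant times
\[
h^\tau R_\tau\sum_{i\ge0}2^{i/(2\nu+2)}\exp\bigl(-ch^{2\nu+2}2^i\bigr)\lesssim h^{\tau-1}R_\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Write $V=H_j$. If $\phi\in L^2(\T)$ is $L^2$-orthogonal to $V$, then $\Pi_j\K\phi=0$. So \eqref{K} and \eqref{J} give
\begin{equation}\label{high}
\|\phi\|_{-\nu}\lesssim h^\nu\|\phi\|_0\qquad(\phi\perp_{L^2}V).
\end{equation}

\emph{Step 1: a null mode.} For small $h$, the constant $\phi=1$ violates the inequality in \eqref{high}, so it is not $L^2$-orthogonal to $V$. Hence the space $V_0$ of mean zero elements of $V$ has odd dimension. Let $\partial^{-1}$ denote the mean zero primitive. The real bilinear form $(\partial^{-1}v_1,v_2)_0$ on $V_0$ is skew-symmetric, and so has a null vector $v_0\ne0$. The functional $v\mapsto(\partial^{-1}v_0,v)_0$ on $V$ vanishes on $V_0$, and is thus a multiple of the mean. Subtracting a constant from $\partial^{-1}v_0$ and normalizing, we obtain $\psi\in H^1(\T)$ with
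\begin{equation}\label{null}
\psi\perp_{L^2}V,\qquad \psi'\in V,\qquad \|\psi\|_0=1 .
\end{equation}
By \eqref{B}, $\|\psi'\|_0\lesssim h^{-1}\|\psi'\|_{-1}\lesssim h^{-1}$. Now $1\le\|\psi\|_{-\nu}\|\psi\|_1^\nu$ and \eqref{high} show that $\|\psi\|_{-\nu}\approx h^\nu$. Choose $f=\K\psi$. Then $\|f\|_H\approx h^\nu$ and $\|f\|_{[2\nu]}=1$, so
\begin{equation}\label{fsize}
\|f\|_{[\tau]}\lesssim h^{2\nu-\tau},\qquad (f,\psi)_0=\|f\|_H^2\approx h^{2\nu}.
\end{equation}

\emph{Step 2: the limiting lap.} The pair $(x-\hat x_j,-\hat f_j)$ solves \eqref{sys} with the periodic input $w=f\circ z$. By Lemma \ref{lem:obs} it converges to a periodic solution $(e,g)$. Put $\eta=f+g(0)$. Corollary \ref{cor:smooth} gives $\hat f(n)\to f$, and hence $\bar f_j(n)\to\eta$ in $H$.

Let $u=B^*e\in H^1(\T)$. Periodicity of $g$ means $\Pi_j\K u=0$, that is, $u\perp_{L^2}V$. Periodicity of $e$ gives $u=G(\eta-Wu)$. By \eqref{G},
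\begin{equation}\label{eta}
\eta=b^{-1}u'+\zeta,\qquad \|\zeta\|_0\lesssim\|u\|_0 .
\end{equation}

\emph{Step 3: amplification.} By \eqref{null}, $(\eta,\psi)_0=(f,\psi)_0$ and $(u',\psi)_0=-(u,\psi')_0=0$. Testing \eqref{eta} with $\psi$ therefore removes the derivative, and \eqref{fsize} yields
\[
\|u\|_0\gtrsim h^{2\nu}.
\]
By \eqref{high} and the interpolation inequality, $\|u\|_1\gtrsim h^{-1}\|u\|_0$. For small $h$, \eqref{eta} then gives
\[
\|\eta\|_0\gtrsim h^{-1}\|u\|_0,\qquad \|\eta\|_{-1}\lesssim\|u\|_0 .
\]
A last use of the interpolation inequality shows that
\[
\|\eta\|_r\ge\|\eta\|_0^{1+r}\|\eta\|_{-1}^{-r}\gtrsim h^{-1-r}\|u\|_0\gtrsim h^{2\nu-r-1}\gtrsim h^{\tau-r-1}\|f\|_{[\tau]} .\qedhere
\]
\end{proof}

Part (i) also bounds the distance to the true function at every time. Apply Corollary \ref{cor:smooth} on $[0,t/2]$ and Theorem \ref{th:decay} with $V=H$ on $[t/2,t]$, and interpolate in $r$. Under the hypotheses of part (i) this gives
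\begin{equation}\label{total}
\|f-\hat f_j(t)\|_r\lesssim\Bigl((1+t)^{-\frac{\tau-r}{2\nu+2}}+h^{\tau-r-1}\Bigr)R_\tau,\qquad t\ge0 .
\end{equation}

\subsection{The Threshold for Uniform Convergence}

\begin{corollary}\label{cor:threshold}
Let Assumption \ref{as} hold for a prescribed path. Let the $H_j$ be admissible spaces of even dimension with resolutions $h_j\to0$. Take $\tilde x(0)=0$, $\hat f_0=0$ and $0\le r\le\nu\le\tau\le2\nu$. Then
\[
\lim_{j\to\infty}\ \sup_{t\ge0}\|\hat f(t)-\hat f_j(t)\|_r=0\quad\text{for every }f\in H^{[\tau]}
\]
if and only if $\tau\ge r+1$. If $\tau<r+1$, then $\sup_j\sup_{t\ge0}\|\hat f_j(t)\|_r=\infty$ for all $f$ in a dense $G_\delta$ subset of $H^{[\tau]}$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:main}, for large $j$ the linear map $f\mapsto\bar f_j$ from $H^{[\tau]}$ to $C_b([0,\infty);H^r(\T))$ has norm $\approx h_j^{\tau-r-1}$. This settles the case $\tau>r+1$. If $\tau=r+1$, the maps are uniformly bounded. They tend to zero on the dense subspace $H^{[2\nu]}$, since $2\nu>r+1$, and hence everywhere. If $\tau<r+1$, apply the Banach--Steinhaus theorem and recall that $\hat f$ is bounded in $H$.
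\end{proof}

The parity hypothesis cannot simply be dropped. The spaces in the next result have odd dimension. They are admissible when $k(z(t),z(s))$ depends only on $t-s$, because $\Pi_j$ is then a Fourier projection.

\begin{proposition}\label{prop:trig}
Let Assumption \ref{as} hold, and let $H_j$ consist of the trigonometric polynomials of degree at most $j$. For all $f,\hat f_0\in H$,
\[
\lim_{j\to\infty}\ \sup_{t\ge0}\|(\bar x_j(t),\bar f_j(t))\|=0 .
\]
\end{proposition}

\begin{proof}
For large $j$, apply Lemma \ref{lem:corr} with $V=H_j$, $N=j$ and $g=f$. Since $S_jGy=0$, we have $\Pi_j\K Gy=0$. Therefore
\[
Z_j(t)=\Bigl(e_y(t),\ -p-\int_0^t\Pi_jk_{z(s)}(Gy)(s)\,ds\Bigr)
\]
is a periodic solution of \eqref{sys} with input $f\circ z$. The bounds in the lemma give
\[
\delta_j:=\sup_t\|Z_j(t)+(0,f)\|\lesssim\|y\|_0+\|f-p\|_H\lesssim\|S_j^\perp f\|_\nu\to0 .
\]
By \eqref{energy}, the distance between $(x-\hat x_j,-\hat f_j)$ and $Z_j$ is nonincreasing. So $X_j=(x-\hat x_j,f-\hat f_j)$ satisfies $\|X_j(t)\|\le\|X_j(T)\|+2\delta_j$ for $t\ge T$. By Theorem \ref{th:general}, $X_j$ converges to $X=(\tilde x,\tilde f)$ uniformly on $[0,T]$. Hence
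\[
\limsup_j\ \sup_{t\ge0}\|X_j(t)-X(t)\|\le2\|X(T)\| .
\]
The right side tends to zero as $T\to\infty$, by Corollary \ref{cor:smooth}.
\end{proof}

\section{Example: A Circular Road}\label{sec:example}

Let a vehicle modeled by \eqref{plant} travel around a circle at constant speed, and use the planar Mat\'ern kernel
\[
k(\xi,\xi')=(1+\|\xi-\xi'\|)\exp(-\|\xi-\xi'\|).
\]
Its RKHS is $H^{5/2}(\R^2)$, so $\nu=2$. By rotation invariance, $H^{[\tau]}=H^\tau(\T)$. Place a large even number $n$ of quasi-uniform centers on the track, and start from $\tilde x(0)=0$ and $\hat f_0=0$. For $2\le\tau\le4$, Theorem \ref{th:main} gives
\[
\sup_{\|f\|_\tau\le1}\ \sup_{t\ge0}\|\bar f_j(t)\|_{L^2}\approx n^{1-\tau},\qquad
\sup_{\|f\|_\tau\le1}\ \sup_{t\ge0}\|\bar f_j(t)\|_H\approx n^{3-\tau}.
\]
By Corollary \ref{cor:threshold}, the approximations converge in $H$ uniformly in time for every profile in $H^3(\T)$. For a generic profile in $H=H^2(\T)$, their $H$-norms are not bounded uniformly in $n$ and $t$.

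One frequency illustrates the mechanism. Let $A=-1$ and $B=P=1$, and suppose that $H_j$ contains $\cos\omega t$ but is orthogonal to $f=\sin\omega t$. The learning law seeks a coefficient $\alpha$ for which the filtered error is orthogonal to $\cos\omega t$. Since
\[
\bigl(G(\sin\omega t-\alpha\cos\omega t),\ \cos\omega t\bigr)_0=-\frac{\omega+\alpha}{2(1+\omega^2)},
\]
that coefficient is $\alpha=-\omega$. An unresolved component of size $1$ produces an estimate of size $\omega$. Step 1 in the proof of Theorem \ref{th:main}(ii) finds such an unpaired mode, with $\omega\approx h^{-1}$, in every sufficiently fine admissible space of even dimension.

\section{Conclusions}

The exponential factor in the approximation theory of the RKHS embedding method can be replaced by $\sqrt T$ for arbitrary continuous paths. For stationary paths, the mean approximation error of the state estimate has a bound independent of time. For periodic paths, Sobolev kernels and admissible subspaces, the error on the whole half line is $O(h^{\tau-r-1})$. For prescribed paths this order is attained by every sufficiently fine admissible space of even dimension.

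The sharp result does not cover Gaussian kernels or invariant sets of higher dimension, for which we have only Theorems \ref{th:general} and \ref{th:stationary}. For an odd number of kernel centers the upper bound holds, but we have not proved a matching lower bound.

\end{document}
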